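\documentclass[10pt,a4paper,oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,geometry,algorithmic,algorithm,hyperref}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\Sph{\mathbb{S}}
\def\A{\mathcal{A}}
\def\B{\mathcal{B}}
\def\U{\mathcal{U}}
\def\G{\mathcal{G}}
\def\eps{\varepsilon}
\def\ii{\mathrm{i}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\begin{document}

\title[The complexity of foci selection]{On the Complexity of Selecting the Foci of a Euclidean Enclosing Polyellipsoid in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper we study the foci selection problem of Blanco and Puerto for the Euclidean norm in fixed dimension: choose $k$ weighted foci from a finite set, and a translation, so that the polyellipsoid covering given demand points has minimum radius. In the plane we give a $(1+\eps)$-approximation algorithm with running time $\exp(O(\log^3\frac1\eps\,\log\log\frac1\eps))$ times a polynomial in the input size. We then prove that the exponent $3$ is optimal under the Exponential Time Hypothesis (ETH): the first factor cannot be replaced by $\exp(o(\log^3\frac1\eps))$. For unit weights we prove the same lower bound with exponent $2$, which still excludes a fully polynomial scheme under ETH. On the line a fully polynomial scheme exists. In every fixed dimension $d\ge3$, inverse polynomial accuracy is NP-hard, and under ETH the optimal dependence on the accuracy is $\exp(\eps^{-\Theta(1)})$.
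\end{abstract}

\maketitle

\section{Introduction}

The two basic models of continuous location are the Weber problem, which minimizes a weighted sum of distances, and the center problem, which minimizes the largest distance. The sublevel sets of the Weber objective are called \emph{polyellipsoids} (\emph{polyellipses} in the plane), and the points that define them are their \emph{foci}. They have been studied both geometrically \cite{EV} and algebraically \cite{NPS}. The center problem asks for the smallest ball covering a set of demand points, and efficient planar algorithms for it are classical \cite{EH,Meg}.

Blanco and Puerto \cite{BP} combined the two models by covering the demand points with a translated polyellipsoid of minimum radius. When the foci are given, this is a convex program. The shape of the covering region is determined by the foci, so they also introduced the \emph{foci selection problem}, in which $k$ foci are chosen from a finite set of candidates. They gave a mixed integer conic formulation and a decomposition method, and remarked that its subproblems could be NP-hard. To our knowledge, neither a hardness result nor an approximation guarantee has appeared for this problem.

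The closest results concern problems without Euclidean structure. Hetland \cite{Het} proved W[2]-hardness for a related selection of foci in general metric spaces. For a fixed translation, foci selection is a min--max selection problem with one scenario per demand point. With arbitrary costs, that problem has a fully polynomial approximation scheme for a fixed number of scenarios, and no constant factor approximation in general unless P${}={}$NP (see \cite{ABV,KKZ}). The standard method for few scenarios, applied to a net of the demand points, takes time exponential in a power of $1/\eps$.

In this paper we show that the plane admits an exponentially better dependence on $\eps$, and we determine it up to a $\log\log$ factor in the exponent, assuming the Exponential Time Hypothesis (ETH). Table \ref{t:1} summarizes the results. They imply that, under ETH, planar foci selection with relative accuracy equal to the reciprocal of the input size is neither polynomially solvable nor NP-hard.

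\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|}\hline
 & Achieved & Impossible under ETH\\\hline
$d=1$ & $\eps^{-O(1)}$ & \\\hline
$d=2$ & $\exp(O(\log^3\frac1\eps\log\log\frac1\eps))$ & $\exp(o(\log^3\frac1\eps))$\\\hline
$d=2$, unit weights & $\exp(O(\log^3\frac1\eps\log\log\frac1\eps))$ & $\exp(o(\log^2\frac1\eps))$\\\hline
fixed $d\ge3$, with or without weights & $\exp(\eps^{-O(1)})$ & $\exp(\eps^{-\gamma})$ for some $\gamma>0$\\\hline
\end{tabular}
\medskip
\caption{Time for a $(1+\eps)$-approximation of Euclidean foci selection in $\R^d$, up to factors polynomial in the input size.\label{t:1}}
\end{table}

Our planar algorithm bounds the information that has to cross the boundary of a rectangle. It combines state trimming \cite{IK}, the expansions behind the fast multipole method \cite{GR}, and an averaging argument for the cuts in the spirit of Arora \cite{Aro}. The cuts are placed where the convex hull of the demand points is flat at most scales, with flatness measured much as in \cite{Jon}.

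Our lower bound shows that almost all of this information can be needed. ETH was used to prove the optimality of geometric approximation schemes by Marx \cite{Marx}, and it gives quasi-polynomial lower bounds in the hyperbolic plane \cite{KB}. The fact that high order differences are almost invisible after smoothing is familiar from sigma--delta quantization \cite{Gun}, and vanishing moments appear in the hardness of Reed--Solomon decoding \cite{GGG}. The main new device here is a ring of candidates on which the covering constraints force the chosen foci to encode integer-valued polynomials of low degree. The periodicity of these polynomials modulo primes transports $\Omega(\log^2\frac1\eps)$ bits along the ring, and the plane has room for $\Omega(\log\frac1\eps)$ such rings.

The paper has six sections. Section \ref{sec:2} formulates the problem and states the main results. Section \ref{sec:3} describes the algorithms, and Section \ref{sec:4} is devoted to the lower bounds. Section \ref{sec:5} extends both to the problem without translation. Section \ref{sec:6} gives conclusions and open questions.

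\section{Minimal enclosing polyellipsoids with foci selection\label{sec:2}}

In this section we fix the notation, state our two theorems, and show that the exact problem is NP-hard.

\subsection{The Foci Selection Problem}
Throughout, $\|\cdot\|$ is the Euclidean norm. An instance consists of a finite set of demand points $\A\subset\R^d$, a finite set of candidates $\B\subset\R^d$ with weights $\omega_u>0$, and an integer $1\le k\le|\B|$. The data are rational, and $N$ denotes their total bit length. For $\U\subseteq\B$ let
$$
F_\U(a)=\sum_{u\in\U}\omega_u\|a-u\|,\qquad r(\U,x)=\max_{a\in\A}F_\U(a-x).
$$
Thus $r(\U,x)$ is the least radius for which the polyellipsoid with foci $x+\U$ covers $\A$. The problem of \cite[Section 6.1]{BP} is
\begin{equation}
r^*=\min\{r(\U,x):\ x\in\R^d,\ \U\subseteq\B,\ |\U|=k\}.\tag{MEP-FS}\label{fs}
\end{equation}
A \emph{$(1+\eps)$-solution} is a feasible pair with $r(\U,x)\le(1+\eps)r^*$. We always take $0<\eps\le1/16$.

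We will use two elementary facts. First, $F_\U$ is convex, so $r(\U,x)$ depends on $\A$ only through its convex hull. Second, moving all points by at most $\delta$ changes $r(\U,x)$ by at most $2\delta\sum_{u\in\U}\omega_u$, and a relative change of $\delta$ in the weights causes a relative change of at most $\delta$. Hence a reduction with a gap may use real data and repeated candidates, which are then rounded to distinct rational points.

\subsection{On the complexity of \eqref{fs}}
By the sparsification lemma \cite{IPZ}, ETH implies that satisfiability of 3-CNF formulas with $\nu$ clauses cannot be decided deterministically in time $2^{o(\nu)}$. All algorithms below are deterministic.

\begin{thm}\label{th:up}
For fixed $d$, a $(1+\eps)$-solution of \eqref{fs} can be computed in time $T_d(\eps)N^{O(1)}$, where
$$
T_1(\eps)=\eps^{-O(1)},\qquad T_2(\eps)=\exp\big(O(\log^3\tfrac1\eps\,\log\log\tfrac1\eps)\big),\qquad T_d(\eps)=\exp(\eps^{-O(1)})\quad(d\ge3).
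$$
\end{thm}

\begin{thm}\label{th:low}\leavevmode
\begin{enumerate}
\item[(a)] Under ETH, no algorithm computes $(1+\eps)$-solutions for $d=2$ in time $\exp(o(\log^3(N/\eps)))$, even if all weights lie in $[\frac12,2]$.
\item[(b)] Under ETH, no algorithm computes them for $d=2$ and unit weights in time $\exp(o(\log^2(N/\eps)))$.
\item[(c)] For fixed $d\ge3$ and unit weights, computing a $(1+1/N)$-solution is NP-hard. Under ETH, there is $\gamma>0$ such that $(1+\eps)$-solutions cannot be computed in time $\exp(O((N/\eps)^\gamma))$.
\end{enumerate}
\end{thm}

The theorems are proved in Sections \ref{sec:3} and \ref{sec:4}. Hardness at exponentially small $\eps$ is much simpler.

\begin{prop}
\eqref{fs} is NP-hard for $d=2$, unit weights and $|\A|=4$.
\end{prop}
\begin{proof}
It is NP-hard to decide whether some $q$ of the integers $t_1,\dots,t_m$ have sum zero, since this contains equal-cardinality Partition \cite{GJ}. Put $T_0=\sum|t_i|$ and $k=2m+q$. Let $\B$ consist of $2m$ copies of the origin and the points $(1+\eta t_i,1-\eta t_i)$, and let $\A=\{(\pm\rho,0),(0,\pm\rho)\}$. Here $\eta=1/(C(k+T_0^2))$ and $\rho=Ck/\eta$, for a large constant $C$.

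We have $r(\U,x)\ge k\rho+\|\sum_{u\in\U}(u+x)\|_\infty$ and $r(\U,0)\le k\rho+3k$, so the best $x$ is bounded by an absolute constant. For a unit vector $v$ and bounded $y$,
$$
\|\rho v-y\|=\rho-\langle v,y\rangle+\frac{\|y\|^2-\langle v,y\rangle^2}{2\rho}+O(\rho^{-2}).
$$
Therefore $\min_xr(\U,x)=k\rho+\max(S_1,S_2)/(2\rho)+O(k/\rho^2)$, where $S_j$ is the sum of the squared deviations of the $j$th coordinates of $\U$ from their mean. If $\U$ contains $q'$ points of the second kind and their $t_i$ have sum $T$, then $q\le q'\le k/2$ and
$$
\max(S_1,S_2)=(q'+2\eta|T|)(1-q'/k)+O(\eta^2T_0^2).
$$
The main term is $q(1-q/k)$ if $q'=q$ and $T=0$. Otherwise it is larger by at least $\eta$. This gap dominates both error terms.
\end{proof}

\section{Solution approaches for \eqref{fs}\label{sec:3}}

In this section we prove Theorem \ref{th:up}. We first round the instance, which is enough for $d\ne2$, and then give a decomposition approach for the plane. It suffices to obtain the ratio $1+O(\eps)$ when $1/\eps$ is a large power of two.

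\subsection{Rounding the instance}
We make $(N/\eps)^{O(1)}$ guesses and return the best solution found, comparing radii with relative accuracy $\eps$.

The case $|\A|=k=1$ is trivial. Otherwise let $(\U^*,x^*)$ be optimal and let $h=r^*/\sum_{u\in\U^*}\omega_u$. Then $h>0$ and $|\log h|\le N^{O(1)}$. Fix $a_0\in\A$. Some $u\in\U^*$ satisfies $\|a_0-u-x^*\|\le h$. We guess $u$, then $h$ within a factor of two, and then a grid point $x$ within distance $\eps h$ of $x^*$. This gives $r(\U^*,x)\le(1+\eps)r^*$. After replacing $\B$ by $x+\B$, it remains to minimize $r(\U):=r(\U,0)$. If $|\A|=1$, this is done by sorting.

If $|\A|>1$, translate and scale so that a diametral pair $a',a''$ of $\A$ has midpoint $0$ and distance in $[1,2]$. Then $\A$ lies in the ball of radius $2$, and
\begin{equation}\label{eq:mass}
\sum_{u\in\U}\omega_u\max(1,\|u\|)\le F_\U(a')+F_\U(a'')\le2r(\U).
\end{equation}
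Guess the optimal value within a factor of two and scale the weights so that it lies in $[\frac12,1]$.

Move each candidate with $\|u\|\le1/\eps$ to a nearest point of $\eps\Z^d$. Move each remaining candidate to $(1/\eps,0,\dots,0)$ and multiply its weight by $\eps\|u\|$. The term $\omega_u\|a-u\|$ changes by $O(\eps\omega_u\max(1,\|u\|))$. By \eqref{eq:mass}, every $r(\U)$ changes by a factor $1\pm O(\eps)$. Finally, round the weights down to multiples of $\eps^2/|\B|$, which changes $r(\U)$ by $O(\eps)$.

The candidates now occupy $O(\eps^{-2d})$ points of $\eps\Z^d$, which we call \emph{locations}. Call a set of candidates \emph{admissible} if its total weight at each location is at most $4$. By \eqref{eq:mass}, the optimal set is admissible. There is $W=\eps^{-O(1)}$ that bounds, for every admissible $\U$, both its total weight and the values of $F_\U$ on the ball of radius $2$. Two subsets at one location $z$ with the same cardinality and weight are interchangeable. The usual knapsack recursion computes, in time $(N/\eps)^{O(1)}$, a list $\mathcal K_z$ with one subset for each attainable cardinality and weight at most $4$.

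It remains to minimize $r(\U)$ over admissible $k$-sets with additive error $O(\eps)$. Given $\delta>0$ and $\A'\subseteq\A$, to \emph{cluster} a list of sets on $\A'$ means to partition it so that:
\begin{itemize}
\item the functions $F_\U$ in one cluster differ by at most $\delta$ on $\A'$;
\item the functions of the representatives of two clusters differ by more than $\delta/4$ somewhere on $\A'$.
\end{itemize}
A greedy pass achieves this using evaluations of accuracy $\delta/16$.

\begin{proof}[Proof of Theorem \ref{th:up} for $d\neq2$]
If $d=1$, replace $\A$ by $\{a',a''\}$. If $d\ge3$, replace it by an $\eps$-net of size $O(\eps^{-d})$ containing $a'$ and $a''$, which by \eqref{eq:mass} costs a factor $1+2\eps$. Let $\delta$ be $\eps$ divided by the number of locations. Add the locations one at a time, extending each current set by each member of $\mathcal K_z$. After each step, cluster on $\A$ and keep one set per cluster and cardinality. The total error is at most $\eps$, and there are at most $(4W/\delta+1)^{|\A|}$ clusters.
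\end{proof}

\subsection{A decomposition approach in the plane}
Let $d=2$ and $L=\log_2(1/\eps)$. We keep only the vertices of the convex hull of $\A$, and split its boundary into at most four arcs that are monotone in both coordinates.

We build a binary tree of half-open rectangles with root $[-4/\eps,4/\eps)^2$. Let $\ell(Q)$ be the length of the longer side of $Q$. If $\ell(Q)>\eps/2$, we cut $Q$ perpendicularly to that side, somewhere in its middle third. All aspect ratios stay at most $3$, and each leaf contains at most one location. However the cuts are chosen, some $n_0=O(\eps^{-4})$ bounds both the number of rectangles and the number of locations. Put $\delta=\eps/n_0^2$, and let $\delta_0$ be the largest power of two below $\delta/(100W)$.

A \emph{piece} of size $s$ is a nonempty intersection of one of the arcs with a closed dyadic square of side $s$, where $\delta_0\le s\le8/\eps$. It is a subarc of length at most $2s$. For a piece $\Gamma$ whose exterior angles at its inner vertices have sum $\vartheta$, define
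$$
\beta(\Gamma)=\min(1,\vartheta+\delta_0),\qquad c(\Gamma)=\frac1{\log_2(2/\beta(\Gamma))}.
$$
Then $\Omega(1/L)\le c(\Gamma)\le1$. There are $O(1+1/s)$ pieces of size $s$, and the total turning of the hull is $2\pi$. Thus
\begin{equation}\label{eq:beta}
\sum_{\Gamma\text{ of size }s}\beta(\Gamma)=O(1).
\end{equation}
The \emph{load} of a segment at scale $\ell$ is the sum of $c(\Gamma)$ over all pieces whose size $s$ is at most $\ell$ and whose square is within distance $40s$ of the segment.

\begin{lem}\label{l:cuts}
In time $(N/\eps)^{O(1)}$ one can choose the cuts so that every side of every rectangle $Q$ has load $O(\log L)$ at scale $\ell(Q)$.
\end{lem}
\begin{proof}
The sides of the root are at distance at least $3/\eps$ from the hull, so their loads are $O(1)$. The load does not increase when the segment or the scale shrinks. It therefore suffices to find, for each $Q$, a cut of load $O(\log L)$ at scale $\ell=\ell(Q)$.

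Choose its position uniformly among the multiples of $\delta_0$ in the middle third. Consider the size $s$ with $2^{-i-1}<s/\ell\le2^{-i}$. By monotonicity of the arcs, $O(2^i)$ pieces of this size have their squares within distance $40\ell$ of $Q$. Each is counted with probability $O(2^{-i})$. By \eqref{eq:beta}, only $O(2^{i/2})$ of them have $\beta>2^{-i/2}$, and the others have $c\le1/(1+i/2)$. The expected load is therefore
$$
\sum_{i=0}^{O(L)}O\Big(2^{-i/2}+\frac1{i+1}\Big)=O(\log L).
$$
We try all positions and compute their loads within a factor of two.
\end{proof}

The following result bounds the interaction between a rectangle and its complement.

\begin{lem}\label{l:few}
Clustering on $\A\setminus Q$ a list of admissible sets located in $Q$ gives $\exp(O(L^3\log L))$ clusters. The same holds on $\A\cap Q$ for admissible sets located outside $Q$.
\end{lem}
\begin{proof}
Let $\|p\|=D>0$. For complex $|h_1|,|h_2|\le D/4$ we have $|2p\cdot h+h\cdot h|<D^2$. So $\|p+h\|$ extends holomorphically to this polydisc, with modulus at most $2D$. By Cauchy's estimates, in any orthonormal coordinates,
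\begin{equation}\label{eq:taylor}
\|p+h\|=\sum_{i,j\ge0}c_{ij}(p)h_1^ih_2^j,\qquad|c_{ij}(p)|\le2D(4/D)^{i+j}.
\end{equation}

We attach to each set $\U$ in the list a record of real numbers of modulus at most $2W$. Let $L'$ be a large constant multiple of $L$. For each demand point $a$ under consideration, let $D_a$ be its distance to $\partial Q$. Every focus is at distance at least $D_a$ from $a$. Write $\ell=\ell(Q)$.

\emph{Case 1: $20\delta_0\le D_a<20\ell$.} Take a piece $\Gamma\ni a$ of size $s\in(D_a/40,D_a/20]$. Use orthonormal coordinates $(t,v)$ centered at an endpoint of $\Gamma$, with the $t$-axis along its first edge. On $\Gamma$ we have $|t|\le2s$ and $|v|\le2s\beta(\Gamma)$. All foci are at distance at least $18s$ from that endpoint, so \eqref{eq:taylor} gives
$$
F_\U=\sum_{i,j\ge0}f_{ij}\Big(\frac t{4s}\Big)^i\Big(\frac v{4s}\Big)^j\quad\text{on }\Gamma,\qquad|f_{ij}|\le2W.
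$$
Record the $O(L^2c(\Gamma))$ coefficients with $i\le L'$ and $j\le L'c(\Gamma)$. The other terms sum to $O(W2^{-L'})$.

\emph{Case 2: $D_a<20\delta_0$.} Take a piece $\Gamma\ni a$ of size $\delta_0$ and record the value of $F_\U$ at an endpoint. On $\Gamma$ the function varies by at most $2W\delta_0\le\delta/50$.

\emph{Case 3: $D_a\ge20\ell$.} Then $a$ is outside $Q$ and the foci are inside. Let $z$ be the center of $Q$, and record the moments
$$
\sum_{u\in\U}\omega_u\Big(\frac{u_1-z_1}\ell\Big)^i\Big(\frac{u_2-z_2}\ell\Big)^j,\qquad i+j\le L'.
$$
They do not depend on $a$. By \eqref{eq:taylor} with $p=z-a$, the value $F_\U(a)$ is a linear combination of all the moments with coefficients at most $(16/\eps)5^{-i-j}$ in modulus. The unrecorded terms sum to $O(W2^{-L'}/\eps)$.

Every piece used in Cases 1 and 2 is counted in the load of a side of $Q$. By Lemma \ref{l:cuts}, the record has $O(L^2\log L)$ entries. If two records agree entrywise within $\eps\delta/1000$, the two functions differ by at most $\delta/4$ at all the demand points considered. So the representatives have distinct records after rounding each entry to $O(L)$ bits.
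\end{proof}

Algorithm \ref{alg} uses only this bound. It never computes the expansions.

\begin{algorithm}[h]
\begin{algorithmic}
\STATE {\bf 1.} For each rectangle $Q$, start from $\mathcal N_Q=\{\varnothing\}$. For each location $z\notin Q$ in turn, extend every member of $\mathcal N_Q$ by every member of $\mathcal K_z$, cluster on $\A\cap Q$, and keep the representatives.
\STATE {\bf 2.} For a leaf $Q$, let $\mathcal L_Q=\mathcal K_z$ if $Q$ contains a location $z$, and $\mathcal L_Q=\{\varnothing\}$ otherwise.
\STATE {\bf 3.} For $Q$ with children $Q_1,Q_2$, cluster on $\A\setminus Q$ the unions $S=S_1\cup S_2$ with $S_i\in\mathcal L_{Q_i}$. For each cluster, each cardinality and each $T'\in\mathcal N_Q$, put in $\mathcal L_Q$ one such union that minimizes $\max_{a\in\A\cap Q}F_{S\cup T'}(a)$ up to an error $\delta$ (any one, if $\A\cap Q=\varnothing$).
\STATE {\bf 4.} Return the best $k$-set in the list of the root, up to an error $\eps$.
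\end{algorithmic}
\caption{A decomposition algorithm for the rounded planar problem.\label{alg}}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{th:up} for $d=2$]
By Lemma \ref{l:few}, all lists have size $\exp(O(L^3\log L))N^{O(1)}$, which gives the running time.

Let $S$ and $T$ be admissible sets located inside and outside $Q$, respectively, and let $n_Q$ be the number of rectangles in the subtree of $Q$. We claim that some $S'\in\mathcal L_Q$ satisfies
$$
|S'|=|S|\qquad\text{and}\qquad r(S'\cup T)\le r(S\cup T)+3n_0\delta\,n_Q.
$$
This is clear for leaves. Otherwise, apply the claim to the two children in turn, so that $S$ becomes one of the unions in Step 3. By Step 1, some $T'\in\mathcal N_Q$ has $|F_T-F_{T'}|\le n_0\delta$ on $\A\cap Q$. Let $S'$ be the set kept for $T'$ and for the cluster and cardinality of $S$. Replacing $S$ by $S'$ increases the maximum of $F_{S\cup T}$ by at most $\delta$ on $\A\setminus Q$, and by at most $2n_0\delta+\delta$ on $\A\cap Q$. This proves the claim. At the root the error is at most $3n_0^2\delta=3\eps$.
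\end{proof}

\section{Lower bounds for \eqref{fs}\label{sec:4}}

In this section we prove the three parts of Theorem \ref{th:low} with a single reduction. Most foci will be forced to the origin, so that the polyellipsoid is a slightly perturbed ball. The demand points then prescribe upper bounds on the perturbation. We first encode a formula in such bounds, and afterwards turn them into an instance. The notation is independent of Section \ref{sec:3}.

Fix a 3-CNF formula with $\nu$ clauses and at most $3\nu$ variables. Let $\chi$ be a sufficiently large even constant. The letter $C$ denotes absolute constants \emph{that do not depend on $\chi$}. We assume that $\nu$ is large in terms of $\chi$. The symbols $O$, $\Omega$, $\Theta$ and $o$ refer to $\nu\to\infty$ and may depend on $\chi$.

\subsection{Rings and monitors}
The three parts use the following parameters, where $1\le j\le J$.
$$
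\begin{array}{|c|c|c|c|c|c|}\hline
\text{Part}&d&L&J&n_j&\psi_j\\\hline
\text{(a)}&2&\Theta(\nu^{1/3})&\lfloor L/(2\log_2\chi)\rfloor&\nu^6\chi^{J-j}&0\\
\text{(b)}&2&\Theta(\nu^{1/2})&1&\nu^6&0\\
\text{(c)}&3&\Theta(\log\nu)&3\nu&\nu^6&2\chi(j-1)\nu^{-6}\\\hline
\end{array}
$$
An \emph{address} is a tuple of integers $(j,p,\rho,\tau)$ with $1\le j\le J$, $p$ a prime in $(L,2L]$, $0\le\rho<L/2$ and $0\le\tau<\lfloor\log_2L\rfloor$. By Chebyshev's estimates there are $\Omega(L/\log L)$ such primes, and their product $\Pi$ is at most $4^L$. So there are $\Omega(JL^2)$ addresses. We choose an even $L\ge10\log_2\nu$ of the stated order, large enough to give each variable its own address.

Let $\Sph$ be the unit sphere of $\R^d$. \emph{Monitor} $j$ and \emph{ring} $j$ are the circles
$$
v_j(\theta)=(\cos\psi_j\cos\theta,\ \cos\psi_j\sin\theta,\ \sin\psi_j),\qquad z_j(\theta)=e^{-1/n_j}v_j(\theta),
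$$
where the last coordinate is omitted if $d=2$. Monitor $1$ is the equator, and all these circles are within $O(\nu^{-5})$ of it. Write
$$
\|v_h(\theta)-z_j(\theta')\|=g_{hj}(\theta-\theta'),\qquad\hat f(m)=\frac1{2\pi}\int_{-\pi}^{\pi}f(\theta)e^{-\ii m\theta}d\theta.
$$
Since $\|z_j'\|,\|z_j''\|\le1$, we have $|g_{hj}'|\le1$ and $|g_{hj}''|\le1+1/g_{hj}\le3n_j$.

\begin{lem}\label{l:four}
For all $m\ge1$,
$$
|\hat g_{hj}(m)|\le e^{-m/n_j}\ \text{ for all }h,\qquad
|\hat g_{jj}(m)|\ge\frac{e^{-2m/n_j}}{4m^2},\qquad
|\hat g_{jh}(m)|\le e^{-\chi m/n_j}\ \text{ for }h>j.
$$
\end{lem}
\begin{proof}
Direct computation gives $g_{hj}(\theta)^2=2\kappa(\cosh y-\cos\theta)$, where $\kappa=e^{-1/n_j}\cos\psi_h\cos\psi_j=1-o(1)$ and $y=y_{hj}>0$ is given by
$$
\sinh^2\frac y2=\frac{\sinh^2\frac1{2n_j}+\sin^2\frac{\psi_h-\psi_j}2}{\cos\psi_h\cos\psi_j}.
$$
It follows that $1/n_j\le y_{hj}=o(1)$, that $y_{jj}\le2/n_j$, and that $y_{jh}\ge\chi/n_j$ for $h>j$.

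Move the contour defining $\hat g_{hj}(m)$ downwards, around the slit $\{-\ii t:t\ge y\}$. The vertical sides cancel by periodicity, and we get
$$
|\hat g_{hj}(m)|=\frac{\sqrt\kappa}\pi\int_y^\infty\sqrt{2(\cosh t-\cosh y)}\;e^{-mt}\,dt.
$$
The square root lies between $t-y$ and $e^{t/2}$. Hence $e^{-my}/(4m^2)\le|\hat g_{hj}(m)|\le e^{-my}$.
\end{proof}

Let $\Phi(u)$ be the mean of $\|v-u\|$ over $v\in\Sph$. It is continuous and depends only on $\|u\|$. On $\Sph$ it equals $4/\pi$ for $d=2$ and $4/3$ for $d=3$. Put $\phi=\Phi(z_1(0))$, so that $\phi>5/4$. Every point of ring $j$ receives the weight
$$
w_j=\phi/\Phi(z_j(0))=1+o(1).
$$
Then $\omega_u\Phi(u)=\phi$ on all rings. In parts (b) and (c) these weights are exactly $1$.

\subsection{The candidates}
For each \emph{color} $c\in\{1,\dots,\chi\}$ define
$$
M_c=10^4\cdot100^{\chi-c}L,\qquad H_c=\Big(\frac{M_c}{4L}\Big)^L-1<2^{M_c}.
$$
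Define amplitudes by $\eta_1=2^{-20\chi M_1}$ and $\eta_{c+1}=\eta_c\chi^{-0.97M_c}$, and put $\eta=\eta_{\chi+1}$. Since $0.97\cdot\frac{100}{99}<0.98$,
\begin{equation}\label{eq:amp}
\eta\ge\eta_c\,\chi^{-0.98M_c}\qquad\text{for every color }c.
\end{equation}

On ring $j$ we define the following objects.
\begin{itemize}
\item The \emph{sites} are the $K_j=\chi n_jM_1/2$ points whose angles are multiples of $2\pi/K_j$. The total number of sites, $K=\sum_jK_j$, is at most $2^L$.
\item For $0\le b\le\chi n_j/2-2$, \emph{block} $b$ is the arc of angular length $4\pi/(\chi n_j)$ starting at $\theta_b=2\pi b/(\chi n_j)$. Its color is the $c$ congruent to $b$ modulo $\chi$. Its \emph{nodes} are the sites at the angles $\theta_{b,i}=\theta_b+4\pi i/(\chi n_jM_c)$, for $0\le i\le M_c$.
\item The \emph{registers} are the sites at the angles $4\pi i/(\chi n_jM_\chi)\in[0,\pi]$. The integer $i$ is the \emph{index} of the register.
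\end{itemize}
Consecutive blocks overlap by half, so a site lies in at most three blocks. Each block starts at a register, and all its $M_\chi+1$ registers are nodes. Two registers whose indices differ by at most $2L$ lie in a common block.

The \emph{clause point} of clause $l\in\{1,\dots,\nu\}$ is $v_1(l/\nu)$. Consider a literal of this clause whose variable has address $(j,p,\rho,\tau)$. We assign to it two registers of ring $j$ with indices congruent to $\rho$ modulo $p$. They lie on opposite sides of the angle $l/\nu$, at angular distances in $[\nu^{-3},2\nu^{-3}]$ from it. Such registers exist because $p$ consecutive registers span an angle less than $\nu^{-6}$.

An \emph{option} at a site consists of:
\begin{itemize}
\item an \emph{entry} $P_b(i)\in\{0,\dots,H_c\}$ for each block $b$ of which the site is a node, where $i$ is its node number and $c$ is the color of $b$;
\item if the site is a register, a \emph{label} $\lambda\in\Z/\Pi\Z$ to which all these entries are congruent.
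\end{itemize}
A site that is not a node has one, empty, option. A register assigned to a literal with address $(j,p,\rho,\tau)$ \emph{reads} the value of the variable as binary digit number $\tau$ of $\lambda\bmod p$.

Each option gives one candidate, obtained by moving the site along its ring by the angle
$$
\sum_b\eta_c(-1)^i\binom{M_c}iP_b(i),
$$
and further by $\eta$ towards the angle of the clause for each assigned literal that it reads as true. The total shift is at most $\Delta=6\cdot4^{M_1}\eta_1$. Let $\G$ be the family of all these candidates. Then $K\le|\G|\le C^{M_1}$.

Let $F_0(v)$ be the weighted sum of the distances from $v$ to the $K$ unshifted sites. For $X\subseteq\G$ and $\xi\in\R^d$ put
$$
E(v)=F_X(v)-F_0(v)-\langle\xi,v\rangle.
$$
By the choice of weights,
\begin{equation}\label{eq:mean}
\text{the mean of $E$ over $\Sph$ is }(|X|-K)\phi.
\end{equation}
We consider the following system, with tolerance $\sigma\ge0$, in the unknowns $\xi$ and $X$, where $|X|=K$:
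\begin{align}
E&\le2K\Delta+\sigma&&\text{on }\Sph,\tag{T1}\label{T1}\\
E&\le2^L\eta+\sigma&&\text{on every monitor},\tag{T2}\label{T2}\\
E&\le\eta/10+\sigma&&\text{at the $2d$ signed coordinate vectors},\tag{T3}\label{T3}\\
E&\le-\eta+\sigma&&\text{at every clause point}.\tag{T4}\label{T4}
\end{align}

\subsection{From assignments to solutions}
Call $X$ a \emph{selection} if it contains exactly one option of each site. For a selection, expand $F_X-F_0$ to first order in the shifts. The remainder on the monitors is at most $C4^L\Delta^2\le C^{M_1}\eta_1^2$, which is $o(\eta)$ by \eqref{eq:amp}. Thus, uniformly on the monitors,
\begin{equation}\label{eq:lin}
F_X-F_0=\sum_bG_b+G_{\rm cl}+o(\eta).
\end{equation}
Here the sum runs over the blocks of all rings, and $G_{\rm cl}$ comes from the shifts towards the clauses. For a block $b$ of color $c$ on ring $j$, writing $M=M_c$,
$$
G_b(v_h(\theta))=-w_j\eta_c\sum_{i=0}^M(-1)^i\binom MiP_b(i)\,g_{hj}'(\theta-\theta_{b,i}).
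$$

Extend the entries of $b$ to their interpolating polynomial $P_b(x)=\sum_{q=0}^M\alpha_{b,q}\binom xq$. The coefficient $\alpha_{b,q}$ is the $q$th forward difference at $0$, so it is an integer with $|\alpha_{b,q}|\le2^qH_c$. The identity $\sum_i(-1)^i\binom Mi\binom iqz^i=\binom Mq(-z)^q(1-z)^{M-q}$ gives
\begin{equation}\label{eq:V}
V_b(z):=\sum_{i=0}^M(-1)^i\binom MiP_b(i)z^i=(1-z)^M\sum_{q=0}^M\alpha_{b,q}\binom Mq\Big(\frac z{z-1}\Big)^q.
\end{equation}
On monitor $h$ we have
\begin{equation}\label{eq:G}
\hat G_b(m)=-\ii m\,w_j\eta_c\,\hat g_{hj}(m)\,e^{-\ii m\theta_b}\,V_b\big(e^{-4\pi\ii m/(\chi n_jM)}\big).
\end{equation}
We call $b$ \emph{regular} if $\deg P_b<L$. Regular blocks have a negligible effect.

\begin{lem}\label{l:silent}
If $b$ is regular, then $|G_b|\le4^{-L}\eta$ on all monitors. Hence any family of regular blocks contributes $o(\eta)$ to \eqref{eq:lin}.
\end{lem}
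\begin{proof}
Write $n=n_j$ and $a=0.99M$. By \eqref{eq:V}, $|V_b(z)|\le C^M|1-z|^a$ for $|z|=1$. Summing \eqref{eq:G} and using Lemma \ref{l:four},
$$
|G_b|\le C^M\eta_c\sum_{m\ge1}m\,e^{-m/n}\Big(\frac m{\chi nM}\Big)^a.
$$
Now $(m/n)^ae^{-m/(2n)}\le(2a/e)^a\le M^a$, and $\sum_mme^{-m/(2n)}\le Cn^2\le C^M$. By \eqref{eq:amp},
$$
|G_b|\le C^M\eta_c\chi^{-0.99M}\le(C\chi^{-0.01})^M\eta\le4^{-L}\eta.
$$
There are at most $K\le2^L$ blocks.
\end{proof}

\begin{lem}\label{l:clause}
We always have $|G_{\rm cl}|\le2^{L-1}\eta$ on the monitors. Suppose that the two registers of each literal read the same value. Then $G_{\rm cl}=o(\eta)$ at the four signed coordinate vectors on the equator, and $G_{\rm cl}=-2t\eta+o(\eta)$ at the point of a clause with $t$ literals read as true.
\end{lem}
\begin{proof}
There are at most $6\nu$ terms, each of modulus at most $2\eta$. This gives the first bound.

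A true literal shifts two sites, at most $4\nu^{-3}$ apart, in opposite directions. At a point of the equator whose angle differs from that of the clause by at least $1/\nu$, we have $|g_{1j}''|=O(\nu)$ between the two sites. So the pair contributes $O(\nu^{-2}\eta)$ there, and all such pairs together contribute $O(\eta/\nu)$. At its own clause point the pair contributes $-(2+o(1))\eta$, because $g_{1j}'(\theta)=\kappa\sin\theta/g_{1j}(\theta)=1+o(1)$ for $\theta\in[\nu^{-3},2\nu^{-3}]$.
\end{proof}

Observe also that for $d=3$ every selection satisfies $F_X=F_0$ at the two poles.

\begin{prop}\label{p:yes}
If the formula is satisfiable, then \eqref{T1}--\eqref{T4} have a solution with $\sigma=0$ and $\xi=0$.
\end{prop}
\begin{proof}
Fix a satisfying assignment and a ring $j$. Let $y_{p,\rho}<L$ be the integer whose digit $\tau$ is the value of the variable at address $(j,p,\rho,\tau)$, or $0$ if that address is unused. By interpolation modulo each $p$ and the Chinese remainder theorem, there is $Q\in\Z[x]$ of degree less than $L/2$ with $Q(\rho)\equiv y_{p,\rho}\pmod p$ for all $p$ and $\rho$. Give the register of index $i$ the label $Q(i)\bmod\Pi$. Every assigned register then reads the correct value.

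Consider a block $b$ of color $c$ whose first register has index $i_0$. The register $i_0+i$ is its node number $\mu i$, where $\mu=M_c/M_\chi$ is a power of $100$. Let $\bar\mu$ be an inverse of $\mu$ modulo $\Pi$. Expand $Q(i_0+\bar\mu x)$ in the basis $\binom xq$, and reduce its integer coefficients modulo $\Pi$ to $[0,\Pi)$. Call the result $P_b$. Then $P_b(\mu i)\equiv Q(i_0+i)\pmod\Pi$. Since $M_c/L>512e$, at every node we have
$$
0\le P_b(i)\le4^L\sum_{q<L/2}\binom{M_c}q\le4^L\Big(\frac{2eM_c}L\Big)^{L/2}<\Big(\frac{M_c}{4L}\Big)^L.
$$
These entries and labels thus form a selection in which all blocks are regular. Inequality \eqref{T1} holds because no shift exceeds $\Delta$. The other three follow from \eqref{eq:lin}, Lemmas \ref{l:silent} and \ref{l:clause}, and the observation on the poles.
\end{proof}

\subsection{From solutions to assignments}
The converse is the main step of the reduction.

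\begin{prop}\label{p:no}
If \eqref{T1}--\eqref{T4} have a solution with $\sigma=\eta/10$, then the formula is satisfiable.
\end{prop}
\begin{proof}
\emph{Step 1: $X$ is a selection.} By \eqref{T1} and \eqref{eq:mean}, the mean of $|E|$ over $\Sph$ is at most $6K\Delta$. By \eqref{T3}, $\|\xi\|\le CK$. So $E$ is bounded by $CK$ and is $CK$-Lipschitz on $\Sph$. If $A=\max_\Sph|E|$, then $|E|\ge A/2$ on a cap of normalized measure at least $(A/(CK))^2$. Hence $A\le CK\Delta^{1/3}$.

Let $k_s$ be the number of options of the site $s$ that belong to $X$. Moving all candidates back to their sites changes $E$ by at most $2K\Delta$. Therefore
$$
\Big|\sum_s(k_s-1)\omega_s\|v-s\|-\langle\xi,v\rangle\Big|\le C^{M_1}2^{-6\chi M_1}\qquad\text{for all }v\in\Sph.
$$
Assume inductively that $k_s=1$ on all rings before $j$. Take the Fourier coefficient of this function on monitor $j$ at a frequency $K_j\le m<2K_j$, so that $\chi M_1/2\le m/n_j<\chi M_1$. The term $\langle\xi,v\rangle$ does not contribute, as it has only the frequencies $0$ and $\pm1$. By Lemma \ref{l:four}, the later rings contribute at most $4Ke^{-\chi^2M_1/2}$. Dividing by $w_j|\hat g_{jj}(m)|$, and writing $\theta(s)$ for the angle of $s$, we get
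$$
\Big|\sum_{s\text{ on ring }j}(k_s-1)e^{-\ii m\theta(s)}\Big|\le C^{M_1}e^{2\chi M_1}\big(2^{-6\chi M_1}+e^{-\chi^2M_1/2}\big)<1.
$$
These frequencies cover all residues modulo $K_j$. Discrete Fourier inversion gives $|k_s-1|<1$, so $k_s=1$ on ring $j$.

\smallskip
\emph{Step 2: every block is regular.} For a selection, $F_X-F_0$ has mean zero on each monitor. If $d=3$, then \eqref{T3} at the poles gives $|\xi_3|\le\eta/5$. So the mean of $E$ on a monitor is at least $-\eta$. By \eqref{T2}, the mean of $|E|$ on a monitor is at most $2^{L+2}\eta$, and so is every $|\hat E(m)|$.

We use induction on the pairs $(c,j)$ in lexicographic order. Write $M=M_c$ and $n=n_j$. Fix an integer $0\le m_0<n$, and consider on monitor $j$ the frequencies
$$
m=m_0+nl,\qquad l=M,M+1,\dots,2M.
$$
They satisfy $M\le m/n\le3M$ and $m\le2^L$. Apart from the blocks of color $c$ on ring $j$, the terms of \eqref{eq:lin} contribute to $\hat E(m)$ as follows.
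\begin{itemize}
\item The blocks already shown to be regular, $G_{\rm cl}$ and the remainder give at most $2^L\eta$, by Lemmas \ref{l:silent} and \ref{l:clause}.
\item The blocks of colors greater than $c$ give at most $C^M\eta_{c+1}$, because $|g'|\le1$.
\item The blocks of color $c$ on later rings give at most $C^M\eta_ce^{-\chi M}\le C^M\eta_{c+1}$, by \eqref{eq:G} and Lemma \ref{l:four}.
\end{itemize}
Since $\eta\le\eta_{c+1}$, the blocks of color $c$ on ring $j$ also contribute at most $C^M\eta_{c+1}$ in total. For the rest of this step, sums over $b$ run over these blocks. Write $b=b_0+\chi b'$, with $b_0$ fixed and $0\le b'<n$. Then $e^{-\ii m\theta_b}$ equals $e^{-2\pi\ii m_0b'/n}$ times a unimodular factor independent of $b$. By \eqref{eq:G} and the lower bound in Lemma \ref{l:four},
\begin{equation}\label{eq:small}
\Big|\sum_be^{-2\pi\ii m_0b'/n}\,V_b(e^{-\ii t_l})\Big|\le C^M\chi^{-0.97M},\qquad t_l=\frac{4\pi(l+m_0/n)}{\chi M}\in\Big[\frac{4\pi}\chi,\frac{12\pi}\chi\Big].
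\end{equation}

For $z=e^{-\ii t_l}$ put $\zeta_l=z/(z-1)=\frac12+\frac\ii2\cot\frac{t_l}2$. Then
$$
|\zeta_l|=|1-z|^{-1}\le\chi,\qquad|\zeta_l-\zeta_{l'}|\ge\frac{\chi|l-l'|}{36\pi M},
$$
where the second bound uses $|\frac{d}{dt}\frac12\cot\frac t2|\ge t^{-2}$. By \eqref{eq:V} and \eqref{eq:small}, the polynomial
$$
R(\zeta)=\sum_{q=0}^M\binom Mq\Big(\sum_be^{-2\pi\ii m_0b'/n}\alpha_{b,q}\Big)\zeta^q
$$
has modulus at most $C^M\chi^{0.03M}$ at the $M+1$ points $\zeta_l$. We recover it by Lagrange interpolation. The coefficient of $\zeta^q$ in $\prod_{l'\ne l}(\zeta-\zeta_{l'})$ has modulus at most $2^M\chi^{M-q}$, while
$$
\prod_{l'\ne l}|\zeta_l-\zeta_{l'}|\ge\Big(\frac\chi{36\pi M}\Big)^M(l-M)!\,(2M-l)!\ge(\chi/C)^M.
$$
So the coefficient of $\zeta^q$ in $R$ has modulus at most $C^M\chi^{0.03M-q}$, which is less than $1$ for $q\ge0.04M$. This holds for every $m_0$. Discrete Fourier inversion then gives $|\alpha_{b,q}|<1$ for these $q$. As the $\alpha_{b,q}$ are integers, $\deg P_b<0.04M$.

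The bound on the entries now lowers the degree further. Suppose that $q=\deg P_b\ge L$, and let $h=\lfloor M/q\rfloor\ge M/(2q)$. The $q$th difference of $P_b$ at $0$ with step $h$ equals $\alpha_{b,q}h^q$, and its modulus is at most $2^qH_c$. The function $q\mapsto(M/(4q))^q$ increases for $q\le M/(4e)$. Hence
$$
H_c\ge\Big(\frac M{4q}\Big)^q\ge\Big(\frac M{4L}\Big)^L=H_c+1,
$$
a contradiction. So $b$ is regular, and the induction is complete.

\smallskip
\emph{Step 3: the labels give a satisfying assignment.} Let $p\in(L,2L]$ be prime. Two registers of one ring with indices $i$ and $i+p$ lie in a common block $b$, and their node numbers differ by a multiple of $p$. Since $\deg P_b<L<p$, the coefficients of $P_b$ have denominators prime to $p$. So the two entries, and hence the two labels, are congruent modulo $p$. On each ring, the label modulo $p$ thus depends only on the index modulo $p$. All registers that read a given variable therefore read the same value, and this defines an assignment.

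By \eqref{eq:lin} and Lemmas \ref{l:silent} and \ref{l:clause}, inequality \eqref{T3} gives $|\xi_1|,|\xi_2|\le\eta/5+o(\eta)$. At the point of an unsatisfied clause we would then have $E\ge-\sqrt2\,\eta/5-o(\eta)$, which contradicts \eqref{T4}.
\end{proof}

\subsection{The covering instance}
It remains to express the system by means of demand points.

\begin{proof}[Proof of Theorem \ref{th:low}]
Let $Z=10|\G|$ and $\sigma_0=\eta/100$, and let $\Lambda=\lceil C_1Z^2/\sigma_0\rceil$ for a large constant $C_1$. The candidates are those of $\G$ together with $\Lambda$ copies of the origin of weight $1$. We set $k=\Lambda+K$.

A \emph{test} is a pair $(v,s)$, where $v$ is a point at which one of \eqref{T1}--\eqref{T4} is imposed and $s$ is the right-hand side for $\sigma=0$. For \eqref{T1} and \eqref{T2} we use only nets of mesh $\sigma_0/(C_1Z)$ on $\Sph$ and on each monitor. Each test gives the demand point
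$$
a=\Big(1-\frac{F_0(v)+s}\Lambda\Big)v.
$$
Note that $|F_0(v)+s|\le Z$.

A feasible $\U$ consists of $\Lambda-t$ copies of the origin and a set $X\subseteq\G$ with $|X|=K+t$, where $0\le t\le Z$. Suppose that $\|x\|\le CZ/\Lambda$, and put $\xi=\Lambda x$. Then $\|a-x\|=\|a\|-\langle x,v\rangle$ up to an error $C\|x\|^2$, and $F_X(a-x)=F_X(v)$ up to an error $CZ^2/\Lambda$. By the choice of $\Lambda$,
\begin{equation}\label{eq:real}
\big|F_\U(a-x)-\big(\Lambda+E(v)-t-s\big)\big|\le\sigma_0.
\end{equation}
If the formula is satisfiable, Proposition \ref{p:yes} and \eqref{eq:real} give a set with $r(\U,0)\le\Lambda+\sigma_0$.

Conversely, suppose that $r(\U,x)\le\Lambda+4\sigma_0$. The test at the signed coordinate vector $v$ with $\langle x,v\rangle=-\|x\|_\infty$ gives
$$
(\Lambda-t)(1-Z/\Lambda+\|x\|_\infty)\le\Lambda+1.
$$
So $\|x\|\le CZ/\Lambda$, and \eqref{eq:real} gives $E(v)-t\le s+5\sigma_0$ for every test. Since $E$ is $CZ$-Lipschitz, the function $E-t$ satisfies all of \eqref{T1}--\eqref{T4} with tolerance $6\sigma_0$. Averaging \eqref{T1} and using \eqref{eq:mean},
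$$
t(\phi-1)\le2K\Delta+6\sigma_0<\tfrac14.
$$
Hence $t=0$, and the formula is satisfiable by Proposition \ref{p:no}.

Now round the data to rationals of $O(L)$ bits, making the candidates distinct and leaving unit weights unchanged, so that the radii just considered change by at most $\sigma_0$. Then $r^*\le\Lambda+2\sigma_0$ for satisfiable formulas, and $r^*>\Lambda+3\sigma_0$ for the others. A $(1+\eps)$-solution with $\eps=\sigma_0/(4\Lambda)$ decides satisfiability. Since $M_1=O(L)$, we have $1/\eps=2^{\Theta(L)}$, and the instance is built in time $2^{O(L)}$. By adding demand points inside the convex hull of $\A$, we may also assume that $1/\eps\le N\le2^{O(L)}$.

Thus $\log(N/\eps)=\Theta(L)$. In part (a) we have $L^3=O(\nu)$, and in part (b) we have $L^2=O(\nu)$. The excluded running times would therefore decide satisfiability in time $2^{o(\nu)}$. In part (c) the reduction is polynomial and $N/\eps=\nu^{O(1)}$, which gives both assertions for $d=3$. For $d>3$, embed the instance in $\R^d$ and note that projecting $x$ onto $\R^3$ increases no distance.
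\end{proof}

Since $N\ge1/\eps$ in these instances, the two theorems have the following consequence.

\begin{cor}
In the plane, a $(1+1/N)$-solution of \eqref{fs} can be computed in time $\exp(O(\log^3N\log\log N))$. Under ETH it cannot be computed in time $\exp(o(\log^3N))$, and this task is neither polynomially solvable nor NP-hard.
\end{cor}
\begin{proof}
Only the last assertion remains. NP-hardness would give a quasi-polynomial algorithm for 3-SAT, contradicting ETH.
\end{proof}

\section{Extensions\label{sec:5}}

In this section we consider foci that must stay at their given positions. The problem becomes
\begin{equation}\label{eq:disc}
\min_{\U\subseteq\B,\ |\U|=k}\ \max_{a\in\A}\ \sum_{u\in\U}\omega_u\|a-u\|.
\end{equation}
It is the discrete location model in which every customer uses all $k$ open facilities and the largest total travel cost is minimized. It is also the min--max selection problem of \cite{KKZ} with weighted Euclidean costs.

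\begin{cor}
Theorems \ref{th:up} and \ref{th:low} hold for \eqref{eq:disc}.
\end{cor}
\begin{proof}
In Section \ref{sec:3}, omit the guess of the translation. In Section \ref{sec:4}, satisfiable formulas give solutions with $x=0$, while the bound for unsatisfiable formulas holds for every $x$.
\end{proof}

\section{Conclusions\label{sec:6}}

We have analyzed how the cost of Euclidean foci selection depends on the accuracy in each fixed dimension. The dependence is polynomial on the line. Under ETH, it is $\exp(\log^{3+o(1)}\frac1\eps)$ for the weighted planar problem, and $\exp(\eps^{-\Theta(1)})$ from dimension three on. The three logarithms in the plane have the same origin in both bounds. There are logarithmically many scales, a typical scale carries logarithmically many coefficients, and each coefficient has logarithmically many bits.

Three gaps remain for further research. The planar bounds differ by a factor $\log\log\frac1\eps$ in the exponent, which in our algorithm comes from the curvature of the convex hull. For unit weights, we only know that the planar exponent lies between $2$ and $3$. For $d\ge3$, we have not determined the optimal power of $1/\eps$ in the exponent.

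\end{document}
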